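\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[The ergodic theorem with centered determinantal weights]
{An elementary proof of the pointwise ergodic theorem with centered determinantal weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fan, Fan and Qiu proved that polynomial ergodic averages weighted by a centered stationary determinantal point process on $\Z$ almost surely tend to zero, almost everywhere and in norm, for every probability-preserving system and every function in $L^r$, $1<r<\infty$. We give a short self-contained proof, based on an inequality between a determinant and a trace, the finite Parseval identity and a truncation. It needs no negative association, no spectral theorem and no maximal inequality, and it gives almost everywhere convergence on the larger class $L\log L$. For polynomials of degree one, Birkhoff's theorem extends the result to $L^1$.
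\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a Borel function from $\T=\R/\Z$ to $[0,1]$ whose integral $\sigma$ lies in $(0,1)$. The stationary determinantal point process with symbol $f$ (see Lyons and Steif \cite{LS}) is the random set $\X\subset\Z$, defined on a probability space $(\Omega,\mathcal A,\PP)$, whose indicator variables $\xi_n=\mathbf 1_{\{n\in\X\}}$ satisfy
\begin{equation}\label{def}
\E\prod_{n\in J}\xi_n=\det\big(\widehat f(n-m)\big)_{n,m\in J}
\qquad\text{for all finite } J\subset\Z.
\end{equation}
We write $\N=\{0,1,2,\dots\}$, $\X_+=\X\cap\N$ and
\[
w_n:=\xi_n-\sigma\in[-1,1].
\]
By a \emph{system} $(X,\mathcal B,\nu,T)$ we mean a probability space with a measure-preserving map, which need not be invertible or ergodic.

This note concerns the following theorem of Fan, Fan and Qiu \cite[Theorem 3.1]{FFQ}. Almost every $\omega\in\Omega$ is such that, for all non-constant $P\in\Z[x]$ with $P(\N)\subset\N$, all systems and all $g\in L^r(\nu)$ with $1<r<\infty$,
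\begin{equation}\label{main}
A_Ng:=\frac1N\sum_{n=0}^{N-1}w_n(\omega)\,g\circ T^{P(n)}\longrightarrow0
\qquad\text{$\nu$-a.e. and in $L^r(\nu)$}.
\end{equation}
The value $r=1$ is allowed if $\deg P=1$.

The proof in \cite{FFQ} starts from Lyons' theorem that determinantal measures are negatively associated \cite{Lyons}. This yields a sub-Gaussian estimate and then, with Bernstein's inequality, an inequality of Salem--Littlewood type. The conclusion comes from a result of Fan \cite[Corollary 2]{Fan}, which combines the spectral theorem, the theorem of Davenport--Erd\H{o}s--LeVeque and Bourgain's maximal inequality for polynomial averages \cite{Bourgain}. The last tool is much the deepest: it rests on the circle method (see \cite{Mirek,KMSZ} for recent treatments).

We prove \eqref{main} directly from \eqref{def}, with none of these tools (Theorem \ref{thm}). There are three steps.
\begin{itemize}
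\item The Laplace transform of $(\xi_n)$ is a determinant, which is at most the exponential of a trace. This gives the sub-Gaussian estimate (Proposition \ref{subG}).
\item By the finite Parseval identity, the values of $\sum w_nz^{P(n)}$ at finitely many roots of unity control the $L^2$-norm of the corresponding operator in all systems at once (Proposition \ref{block}).
\item We cut $\N$ at the squares and truncate $g$ at height $k^{1/4}$ on the $k$-th block. The truncated parts are small by the second step, and the remainders are small by the triangle inequality in $L^1$.
\end{itemize}
The third step treats unbounded $g$ directly, and this is why no maximal inequality is needed. It asks only that $\int|g|\log^+|g|\,d\nu<\infty$, a weaker hypothesis than that of \cite{FFQ}. The only ergodic theorem used in the proof is Birkhoff's, and only for the case $r=1$, $\deg P=1$.

Each step has classical antecedents. The closest earlier results that we know, apart from \cite{FFQ,Fan}, are those of Cohen and Lin \cite{CL}, Cuny \cite{Cuny}, and Darwiche and Schneider \cite{DS}. They are discussed in Section \ref{remarks}. In Section \ref{conseq} we also recover the Salem--Littlewood inequality of \cite{FFQ}, and the fact that $\X_+$ is almost surely Bohr-dense and good universal in $L^1$.

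\section{Pointwise ergodic theorem}

Recall that the averages $A_Ng$, defined in \eqref{main}, depend on $\omega$, on $P$ and on the system.

\begin{theorem}\label{thm}
For all $\omega$ in an event $\Omega_0$ of probability one, the following statements hold for every non-constant $P\in\Z[x]$ with $P(\N)\subset\N$, every system $(X,\mathcal B,\nu,T)$ and every $g\in L^1(\nu)$.
\begin{enumerate}
\item[(i)] If $\int|g|\log^+|g|\,d\nu<\infty$, in particular if $g\in L^r(\nu)$ for some $r>1$, then $A_Ng\to0$ $\nu$-a.e.
\item[(ii)] If $\deg P=1$, then $A_Ng\to0$ $\nu$-a.e.
\item[(iii)] If $g\in L^r(\nu)$ with $1\le r<\infty$, then $\|A_Ng\|_r\to0$.
\end{enumerate}
\end{theorem}

We will deduce Theorem \ref{thm} from an estimate for a single block of indices. Notice that its exceptional event does not depend on the system.

\begin{proposition}\label{block}
Let $I\subset\N$ be finite and non-empty, let $D\ge1$ and $p_n\in[0,D)$ $(n\in I)$ be integers, and let $s>0$. Outside an event of probability at most $8D\exp\big(-s^2/(4|I|)\big)$, we have
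\[
\Big\|\sum_{n\in I}w_n\,h\circ T^{p_n}\Big\|_2\le 2s\,\|h\|_2
\]
simultaneously for all systems $(X,\mathcal B,\nu,T)$ and all $h\in L^2(\nu)$.
\end{proposition}

The determinantal structure enters only through the next inequality. It is \cite[Proposition 3.4]{FFQ}, for which we give a direct proof.

\begin{proposition}\label{subG}
For every finite $I\subset\Z$ and all real numbers $(a_n)_{n\in I}$,
\[
\E\exp\Big(\sum_{n\in I}a_nw_n\Big)\le\exp\Big(\sum_{n\in I}a_n^2\Big).
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{subG}]
If $|a_n|>1$, then $a_nw_n\le a_n^2$ for every $\omega$. We may therefore discard such indices and assume that all $|a_n|\le1$.

The Hermitian matrix $K=(\widehat f(n-m))_{n,m\in I}$ has quadratic form $c\mapsto\int_\T f(t)\,|\sum_n c_ne^{2\pi int}|^2dt$, so $0\le K\le\Id$. Let $B$ be the diagonal matrix with entries $b_n=e^{a_n}-1$. Expanding the product, and using \eqref{def} and the expansion of a determinant in principal minors, we get
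\[
\E\,e^{\sum a_n\xi_n}=\E\prod_{n\in I}(1+b_n\xi_n)=\det(\Id+BK)=\det(\Id+K^{1/2}BK^{1/2}).
\]
Since $K^{1/2}BK^{1/2}\ge-K\ge-\Id$, each eigenvalue $\mu$ of $K^{1/2}BK^{1/2}$ satisfies $0\le1+\mu\le e^\mu$. Taking the product over the eigenvalues gives
\begin{equation}\label{poisson}
\E\,e^{\sum a_n\xi_n}\le e^{\operatorname{tr}(BK)}=\exp\Big(\sigma\sum_{n\in I}(e^{a_n}-1)\Big).
\end{equation}
Now multiply by $e^{-\sigma\sum a_n}$ and use $e^a-1-a\le a^2$ for $|a|\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{block}]
Let $Q(z)=\sum_{n\in I}w_nz^{p_n}$ and let $G$ be the set of $2D$-th roots of unity. Each of the $8D$ random variables $\pm\operatorname{Re}Q(z)$, $\pm\operatorname{Im}Q(z)$ $(z\in G)$ has the form $\sum a_nw_n$ with $|a_n|\le1$. By Proposition \ref{subG} and Markov's inequality with $\lambda=s/(2|I|)$, each exceeds $s$ with probability at most $e^{\lambda^2|I|-\lambda s}=e^{-s^2/(4|I|)}$. So, outside an event of the stated probability,
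\[
|Q(z)|^2\le2s^2\qquad\text{for all }z\in G.
\]

Fix such an $\omega$, a system and $h\in L^2(\nu)$, and put $H=\sum_{n\in I}w_n\,h\circ T^{p_n}$. The discrete Fourier expansion of the finite sequence $(h\circ T^j)_{0\le j<2D}$ reads
\[
h\circ T^j=\sum_{z\in G}z^jh_z\quad(0\le j<2D),
\qquad\text{where } h_z=\frac1{2D}\sum_{j=0}^{2D-1}z^{-j}\,h\circ T^j.
\]
As $T$ preserves $\nu$, Parseval's identity gives $\sum_z\|h_z\|_2^2=\|h\|_2^2$. For $0\le j<D$ we have $j+p_n<2D$, hence $H\circ T^j=\sum_z z^jQ(z)h_z$. By Parseval's identity again,
\begin{align*}
D\|H\|_2^2=\sum_{j=0}^{D-1}\|H\circ T^j\|_2^2
&\le\sum_{j=0}^{2D-1}\Big\|\sum_{z\in G}z^jQ(z)h_z\Big\|_2^2\\
&=2D\sum_{z\in G}|Q(z)|^2\|h_z\|_2^2\le4Ds^2\|h\|_2^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
There are countably many polynomials $P$, so we may fix one. For $k\ge1$ let
\[
I_k=\{n\in\N:(k-1)^2\le n<k^2\},\qquad\text{so that } |I_k|\le2k.
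\]
Apply Proposition \ref{block} to $I_k$ with $p_n=P(n)$, $s=k^{2/3}$ and $D=D_k=1+\max_{I_k}P$. The exceptional probabilities are at most $8D_k\exp(-k^{1/3}/8)$, and they are summable because $D_k$ grows polynomially. By the Borel--Cantelli lemma, for almost every $\omega$ there is $k_0$ such that
\begin{equation}\label{good}
\Big\|\sum_{n\in I_k}w_n\,h\circ T^{P(n)}\Big\|_2\le2k^{2/3}\|h\|_2
\end{equation}
for all $k\ge k_0$, all systems and all $h\in L^2(\nu)$. We fix such an $\omega$.

Given a system and $g\in L^1(\nu)$, set $g_k=g\,\mathbf 1_{\{|g|\le k^{1/4}\}}$ and
\[
U_k=\Big|\sum_{n\in I_k}w_n\,g_k\circ T^{P(n)}\Big|,
\qquad
V_k=\sum_{n\in I_k}|g-g_k|\circ T^{P(n)}.
\]
Let $M=\lceil\sqrt N\,\rceil$. The set $\{0,\dots,N-1\}$ consists of $I_1,\dots,I_{M-1}$ and a part of $I_M$. On this last part, $g_M$ contributes at most $2M\cdot M^{1/4}$. Hence
\begin{equation}\label{split}
N|A_Ng|\le\sum_{k\le M}U_k+\sum_{k\le M}V_k+2M^{5/4}.
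\end{equation}
Since $N\sim M^2$, to obtain $A_Ng\to0$ a.e.\ it is enough to show that both sums are $o(M^2)$ a.e. For measurable functions $F_k\ge0$ we have
\begin{equation}\label{kron}
\sum_{k\ge1}\frac{\|F_k\|_1}{k^2}<\infty
\quad\Longrightarrow\quad
\sum_{k\le M}F_k=o(M^2)\quad\text{a.e.},
\end{equation}
because $\sum F_k/k^2$ is then finite a.e.\ and Kronecker's lemma applies. By \eqref{good},
\[
\|U_k\|_1\le\|U_k\|_2\le2k^{2/3}k^{1/4}=2k^{11/12}\qquad(k\ge k_0),
\]
so \eqref{kron} settles the first sum in \eqref{split}. For (i) and (ii), only the second sum remains.

\smallskip
(i) We have $\|V_k\|_1\le2k\int_{\{|g|^4>k\}}|g|\,d\nu$. Therefore
\[
\sum_{k\ge1}\frac{\|V_k\|_1}{k^2}
\le2\int|g|\sum_{1\le k<|g|^4}\frac1k\,d\nu
\le2\int|g|\,\big(1+4\log^+|g|\big)\,d\nu<\infty,
\]
and \eqref{kron} applies again.

\smallskip
(ii) Let $P(n)=an+b$ and fix $\ell\ge1$. Since $|g-g_k|\le|g-g_\ell|$ for $k\ge\ell$,
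\[
\limsup_{M\to\infty}\frac1{M^2}\sum_{k\le M}V_k
\le\limsup_{M\to\infty}\frac1{M^2}\sum_{n=0}^{M^2-1}|g-g_\ell|\circ T^{an+b}
\quad\text{a.e.}
\]
By Birkhoff's theorem for $T^a$, the right side has integral $\|g-g_\ell\|_1$, which tends to $0$ as $\ell\to\infty$. So the left side vanishes a.e.

\smallskip
(iii) Since $|w_n|\le1$, we have $\|A_Ng\|_r\le\|A_Ng_\ell\|_r+\|g-g_\ell\|_r$. The first term tends to $0$ as $N\to\infty$, by (i) and bounded convergence. The second tends to $0$ as $\ell\to\infty$.
\end{proof}

\section{Good sequences and Salem--Littlewood inequality}\label{conseq}

\subsection{Averages along $\X_+$}
Let $\omega\in\Omega_0$. Theorem \ref{thm} with $g=1$ shows that $\X_+$ has density $\sigma$. Enumerate it as $u_0<u_1<\cdots$. Part (a) below says, in the terminology of \cite{FFQ}, that $\X_+$ is good universal for almost everywhere convergence in $L^1$ and is $L^2$-exact. We denote by $\mathcal J_T$ the $\sigma$-field of $T$-invariant sets.

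\begin{corollary}\label{cor-good}
Let $\omega\in\Omega_0$ and let $(X,\mathcal B,\nu,T)$ be a system.
\begin{enumerate}
\item[(a)] If $g\in L^r(\nu)$ with $1\le r<\infty$, then $\frac1m\sum_{j<m}g\circ T^{u_j}\to\E(g\,|\,\mathcal J_T)$ a.e.\ and in $L^r(\nu)$.
\item[(b)] If $P$ is as in Theorem \ref{thm} and $g\in L^r(\nu)$ with $r>1$, then $\frac1m\sum_{j<m}g\circ T^{P(u_j)}$ converges a.e., to the same limit as $\frac1N\sum_{n<N}g\circ T^{P(n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
With $N=u_m$ we have $m/N\to\sigma$ and
\[
\frac1m\sum_{j=0}^{m-1}g\circ T^{P(u_j)}
=\frac Nm\Big(A_Ng+\frac\sigma N\sum_{n=0}^{N-1}g\circ T^{P(n)}\Big).
\]
By Theorem \ref{thm}, we only need the convergence of the unweighted averages on the right. In (a) this is given by Birkhoff's theorem and the mean ergodic theorem. In (b) it is exactly Bourgain's polynomial ergodic theorem \cite{Bourgain}.
\end{proof}

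Bourgain's theorem is used only in (b), whose statement contains it. Applying (a) to $Tx=x+t$ on $\T$ and $g(x)=e^{2\pi ix}$, we get $\frac1m\sum_{j<m}e^{2\pi iu_jt}\to0$ for all $t\in(0,1)$. By Weyl's criterion, $\X_+$ is equidistributed, hence dense, in the Bohr compactification of $\Z$. This does not extend to every $P(\X_+)$, contrary to a statement in the introduction of \cite{FFQ}: no square is congruent to $2$ modulo $4$. That statement plays no role in \cite[Theorem 3.1]{FFQ}.

\subsection{Salem--Littlewood inequality}
We did not need the uniform estimate \cite[Theorem 3.3]{FFQ}, but it is a special case of Proposition \ref{block}.

\begin{corollary}
Let $P\in\Z[x]$ have degree $d\ge1$ and satisfy $P(\N)\subset\N$. For all large $N$,
\[
\PP\bigg(\max_{t\in\T}\Big|\sum_{n=0}^{N-1}w_ne^{2\pi iP(n)t}\Big|>8\sqrt{dN\log N}\bigg)\le\frac1{N^2}.
\]
\end{corollary}

\begin{proof}
In Proposition \ref{block}, take $I=\{0,\dots,N-1\}$, $p_n=P(n)$, $D=1+\max_IP$ and $s=4\sqrt{dN\log N}$. The exceptional event has probability at most $8DN^{-4d}=O(N^{-3d})$. Outside it, apply the conclusion to $h(x)=e^{2\pi ix}$ and to all the rotations $x\mapsto x+t$ of $\T$.
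\end{proof}

\subsection{Some remarks}\label{remarks}
Here is how the argument relates to earlier work.
\begin{itemize}
\item The determinant formula for the Laplace transform is classical, see Shirai and Takahashi \cite{ST}. Breuer and Duits \cite{BD} derive concentration inequalities from it. The right side of \eqref{poisson} is the Laplace transform of a Poisson process, and comparisons of this kind are developed by B{\l}aszczyszyn and Yogeshwaran \cite{BY}.

\item Bounding a random trigonometric polynomial through exponential moments goes back to Salem and Zygmund \cite{SZ}. The averaging over a piece of orbit in the proof of Proposition \ref{block} is Calder\'on's transference argument \cite{Calderon}. We carry it out on a finite cyclic group, so that no supremum over the circle has to be estimated.

\item It is known that a quantitative estimate in norm can take the place of a maximal ergodic inequality. Cohen and Lin \cite{CL} obtain almost everywhere convergence from a power saving in $L^r$, $r>1$. Their method could replace \cite{Fan} in the proof of \eqref{main}, after the Salem--Littlewood inequality, the spectral theorem and interpolation have supplied such a saving. For $g\in L^2$, Darwiche and Schneider \cite{DS} avoid Bourgain's inequality by means of the spectral theorem and M\'oricz's maximal inequality. In the proof of their Theorem 3 they also truncate at a growing height, to pass from a subsequence to the whole sequence. Truncation followed by Kronecker's lemma is the scheme of Kolmogorov's strong law of large numbers.

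\item For independent, identically distributed centered weights, the class $L\log L$ was reached by Cuny \cite{Cuny}, who proves convergence of the weighted one-sided ergodic Hilbert transform, also along subsequences of moderate growth. See Cohen and Cuny \cite[Theorem 1.2]{CC} for independent weights and general sequences of powers.
\end{itemize}
Our argument does not decide whether $A_Ng\to0$ a.e.\ for all $g\in L^1$ when $\deg P\ge2$.

\section{Generalization to other kernels and sequences}

Stationarity is not needed in Theorem \ref{thm}. Let $(\xi_n)$ be determinantal with any Hermitian kernel $K$ on $\Z$ such that $0\le K\le\Id$, and put $w_n=\xi_n-K(n,n)$. The exponent in \eqref{poisson} becomes $\sum K(n,n)(e^{a_n}-1)$ with $0\le K(n,n)\le1$, so Proposition \ref{subG} still holds. The other two proofs are unchanged.

In parts (i) and (iii), we used nothing about $P$ except its growth. These parts therefore remain true when $P(n)$ is replaced by any fixed sequence in $\N$ of at most polynomial growth, with an event $\Omega_0$ that depends on the sequence.

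\begin{thebibliography}{99}

\bibitem{BY} B. B{\l}aszczyszyn and D. Yogeshwaran, \emph{Clustering comparison of point processes with applications to random geometric models}, arXiv:1212.5285.

\bibitem{Bourgain} J. Bourgain, \emph{Pointwise ergodic theorems for arithmetic sets}, Publ. Math. IH\'ES \textbf{69} (1989), 5--41.

\bibitem{BD} J. Breuer and M. Duits, \emph{The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles}, arXiv:1301.2061.

\bibitem{Calderon} A. P. Calder\'on, \emph{Ergodic theory and translation-invariant operators}, Proc. Nat. Acad. Sci. U.S.A. \textbf{59} (1968), 349--353.

\bibitem{CC} G. Cohen and C. Cuny, \emph{On random almost periodic trigonometric polynomials and applications to ergodic theory}, Ann. Probab. \textbf{34} (2006), 39--79.

\bibitem{CL} G. Cohen and M. Lin, \emph{Laws of large numbers with rates and the one-sided ergodic Hilbert transform}, Illinois J. Math. \textbf{47} (2003), 997--1031.

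\bibitem{Cuny} C. Cuny, \emph{On randomly weighted one-sided ergodic Hilbert transforms}, Ergodic Theory Dynam. Systems \textbf{25} (2005).

\bibitem{DS} A. Darwiche and D. Schneider, \emph{Convergence of weighted ergodic averages}, arXiv:2007.01119.

\bibitem{Fan} A. H. Fan, \emph{Weighted Birkhoff ergodic theorem with oscillating weights}, arXiv:1705.02501.

\bibitem{FFQ} A. H. Fan, S. Fan and Y. Qiu, \emph{Some properties of stationary determinantal point processes on $\Z$}, arXiv:1710.05352.

\bibitem{KMSZ} D. Kosz, M. Mirek, W. S{\l}omian and J. Zhang, \emph{Remarks on the Ionescu--Wainger multiplier theorem}, arXiv:2606.12663.

\bibitem{Lyons} R. Lyons, \emph{Determinantal probability measures}, Publ. Math. IH\'ES \textbf{98} (2003), 167--212.

\bibitem{LS} R. Lyons and J. E. Steif, \emph{Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination}, Duke Math. J. \textbf{120} (2003), 515--575.

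\bibitem{Mirek} M. Mirek, \emph{The circle method and pointwise ergodic theorems}, arXiv:2602.11344.

\bibitem{SZ} R. Salem and A. Zygmund, \emph{Some properties of trigonometric series whose terms have random signs}, Acta Math. \textbf{91} (1954), 245--301.

\bibitem{ST} T. Shirai and Y. Takahashi, \emph{Random point fields associated with certain Fredholm determinants II: fermion shifts and their ergodic and Gibbs properties}, Ann. Probab. \textbf{31} (2003), 1533--1564.

\end{thebibliography}

\end{document}
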